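# One Layer or Bounded Degree: When Graph Neural Networks of Constant Size Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a ReLU graph neural network (GNN) of constant width and depth can be learned in polynomial time from graph-level labels and Gaussian node features. With one convolution layer this is possible for every distribution of graphs. No condition on the rank, separation or signs of the weights is needed, biases are allowed, and the result also covers Leaky ReLU, Sigmoid, Tanh, Softplus and Swish. With any constant number of ReLU layers it is possible on graphs of bounded degree. Without one of these two restrictions the problem is hard. Learning a two-layer network of width three, in which a single weight vector is unknown, is at least as hard as approximating worst-case lattice problems, under quantum reductions. For statistical query algorithms the classification is exact and unconditional: polynomial-time learning is possible if and only if there is one layer or the degree is bounded.

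## 1 Introduction

A GNN applies the same few neurons at every node of its input graph. In a graph-level task it then pools the results into one number, such as a property of a molecule. The network can therefore be small even when the graph is large, and one may hope that a small network is easy to learn.

Li, Zou and Zhong (2021) studied this question in a teacher–student model with Gaussian features, neighborhood averaging and one hidden layer. They asked for the weakest conditions that permit learning in polynomial time, and they left open how the structure of the graphs affects learning.

We answer both questions for graph-level ReLU networks of constant size. The restriction to one layer turns out to be a real boundary. At one layer no graph makes the problem hard. At two layers, the degrees of the graph can do the work of a large number of neurons.

### 1.1 Main Contributions

First, we learn one-layer GNNs of any constant width on arbitrary graphs, in time polynomial in the feature dimension, the graph size and the inverse accuracy. Nodes of different degrees see the teacher at different scales, so their contributions to a moment of the label can cancel. We show that a bounded number of moments still determines the teacher's output, however many degrees occur.

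Second, we show that the same algorithm learns ReLU GNNs of any constant depth when the degree is bounded.

Third, we prove hardness in the remaining case, with a single graph construction. It gives a reduction from lattice problems that applies to all polynomial-time algorithms. It also gives a statistical query (SQ) lower bound that applies however slowly the degree grows.

**Theorem 1 (Main Theorem, informal).** *ReLU GNNs of constant size are learnable in polynomial time if they have one layer or the graphs have bounded degree. In every other case, width three already defeats polynomial-time SQ algorithms. If the degree may be polynomially large, it defeats all polynomial-time algorithms under a standard lattice assumption.*

Theorems 2–4 give the precise statements.

### 1.2 Related Work

**Learning GNNs.** Li, Zou and Zhong (2021) analyze an approximate gradient method. Its expected first-layer update involves the teacher only through the product of its two layers, whereas we must handle several arbitrary units. We use their model but not their convergence theorem. Zhang et al. (2020) recover one-layer GNNs from node labels under a conditioning assumption, and Awasthi, Das and Gollapudi (2021) analyze gradient descent for special architectures. Troiani et al. (2025) treat related sequence models of fixed length.

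**Networks without a graph.** Chen et al. (2023) learn bias-free one-layer ReLU networks of constant width in polynomial time. We borrow their idea of merging units at a gap in scales. Chen and Narayanan (2024) and Diakonikolas and Kane (2024) give faster algorithms by showing that low moments determine such networks. Our Lemma 3 is a statement of this kind for pooled labels.

Awasthi, Tang and Vijayaraghavan (2021) use Hermite recurrences to handle biases when the weights are nondegenerate. Deeper networks are treated by Chen, Klivans and Meka (2021), Damian, Lee and Bruna (2025), and Diakonikolas et al. (2025). The three-step outline of our algorithm comes from Diakonikolas et al. (2021). Lemma 2 is a quantitative Gaussian relative of the inverse moment problem for polytopes (Gravin et al. 2012).

**Hardness.** Kiani et al. (2024) prove query lower bounds for GNNs, which become superpolynomial when the width grows. Building on Bruna et al. (2021) and Song, Zadik and Bruna (2021), Li, Zadik and Zampetakis (2024) prove lattice hardness for ordinary networks of polynomial width. We follow their method of hiding the cryptographic noise in the label noise. Our new ingredient is a graph that reduces the width to three. To our knowledge, no superpolynomial lower bound was known for GNNs of constant size with Gaussian features.

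Switching a network off where its label cannot be simulated is an idea of Daniely and Vardi (2021). Our SQ bound uses moment matching (Diakonikolas, Kane and Stewart 2017) for the powers of the target, whose role at high noise appears in Oko et al. (2024) and Defilippis et al. (2026).

### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and tensors and spectral for matrices. For a function of Gaussian variables it is the $L^2$ norm, with the graph held fixed. The orthogonal projection onto polynomials of degree at most $K$ is $\Pi_K$. The density of $N(0,t)$ is $\varphi_t$, and $\varphi=\varphi_1$. We write $x_+=\max(x,0)$. Running times count operations on real numbers.

## 2 The Graph Neural Network

### 2.1 Graph-level GNN with Multiple Graphs

Let $G$ be a simple undirected graph with at most $m$ nodes, and let $N_i$ consist of node $i$ and its neighbors. The averaging matrix $P$ has $P_{iu}=1/|N_i|$ for $u\in N_i$ and zeros elsewhere. Each graph comes with a known readout vector $a\ge0$ whose entries sum to one. This covers the choice of a single node, given attention weights, and average pooling.

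The feature matrix $H$ has independent rows $h_u\sim N(0,I_d)$. A network of width $k$ and depth $L'\le L$ computes

$$X^0=H,\qquad X^l=\sigma\big(PX^{l-1}W_l+\mathbf 1b_l^\top\big),\qquad F_\theta(G,H)=a^\top X^{L'}v .$$

Here $W_1\in\mathbb R^{d\times k}$, the later $W_l$ are $k\times k$, and $b_l,v\in\mathbb R^k$. With one layer and zero biases this is the graph-level model of Li, Zou and Zhong (2021).

The learner receives independent examples $(G,H,y)$, where $G$ has an arbitrary unknown distribution. The label is a teacher's output $F_*(G,H)$ plus independent centered noise of variance at most one. The risk of a predictor $\hat F$ is $\mathbb E(\hat F-F_*)^2$.

An SQ learner sees no examples. It submits functions $\psi(G,H,y)\in[-1,1]$ and receives their expectations up to an adversarial error, called the tolerance.

### 2.2 Assumptions

**Assumption 1.** Every column of every $W_l$ has norm at most one. All entries of $b_l$ and $v$ lie in $[-1,1]$.

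We write $\Theta$ for this class of networks. The next assumption is used only for the algorithm.

**Assumption 2.** One of the following holds.

- **(a)** $L=1$, and $\sigma$ is ReLU, Leaky ReLU, Sigmoid, Tanh, Softplus or Swish.
- **(b)** $\sigma$ is ReLU or Leaky ReLU, and $|N_i|\le\Delta$ for all nodes of all graphs.

In Section 3 and its proofs, constants depend only on $k$, $L$, $\sigma$ and, in case (b), $\Delta$.

## 3 Algorithm and Main Results

### 3.1 Algorithm Design

The algorithm estimates the low-degree part of the teacher, reads off the feature directions on which that part depends, and searches among networks that use few directions.

In case (a), the *type* of node $i$ is $|N_i|$. In case (b), it is the isomorphism class of the ball of radius $L$ rooted at $i$. Let $H_{(i)}$ list the features in the ball of radius $L$. In case (b) they are ordered by an isomorphism to a fixed representative of the type.

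Let $K$ be the constant of Lemma 3 below. For each type and each normalized Hermite polynomial $q$ of degree at most $K$, form the feature

$$\sum_{i\text{ of that type}}a_i\,q(H_{(i)}).$$

Collect these features in a vector $\phi(G,H)$.

**Algorithm 1.** Set $\delta=\varepsilon/(C_1m)$ for a large constant $C_1$. Use fresh examples in each step.

1. Fit $\hat p=\hat\beta^\top\phi$ to the labels by least squares, subject to $\|\hat\beta\|^2\le C_1m$.
2. Let $\hat S$ be the empirical mean of $\sum_u\nabla_{h_u}\hat p\,(\nabla_{h_u}\hat p)^\top$. Let $V$ be its top $k$-dimensional eigenspace, and extend $V$ arbitrarily to a space $V'$ of dimension $2k$. If $d\le2k$, take $V'=\mathbb R^d$.
3. Form a $\delta$-net of the networks in $\Theta$ whose first-layer columns lie in $V'$. Return the one with the smallest empirical squared error.

### 3.2 Useful Lemmas

The first lemma identifies moments that are available on every graph.

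**Lemma 1.** *Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz and let $\Gamma=\sum_ia_if((PH)_i)$. Put $t_i=1/|N_i|$ and $f_t(x)=\mathbb Ef(x+\sqrt tZ)$, where $Z\sim N(0,I_d)$. For $0\le j<q\le K$, every entry of*

$$T_{q,j}=\sum_ia_i\,t_i^{\,j}\,\nabla^qf_{t_i}(0)$$

*is at most $\sqrt{q!}\,m^q\|\Pi_K\Gamma\|$ in absolute value.*

These few powers of $t_i$ cannot separate all the degrees in a graph. They do suffice to isolate each ReLU unit and to combine its contributions from all nodes with the same sign. For deeper networks we use the next lemma.

**Lemma 2.** *For all $N,M,r$ there are $K,C$ such that the following holds for $0<\delta\le1/2$. Let $\Phi:\mathbb R^N\to\mathbb R$ be a polynomial of degree at most $r$ on each cell of an arrangement of at most $M$ hyperplanes. Let $c_\Phi(x)$ be the coefficient vector of the piece at $x$. If $\|c_\Phi(x)\|\le1/\delta$ on all cells and $\|\Pi_K\Phi\|\le\delta^C$, then $\mathbb E\|c_\Phi(Z)\|\le\delta$ for $Z\sim N(0,I_N)$.*

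Both lemmas lead to the inequality on which the algorithm rests.

**Lemma 3.** *Under Assumptions 1 and 2 there are constants $K,C$ such that, for every admissible graph, all $\theta,\theta'\in\Theta$ and all $0<\delta\le1/(2m)$,*

$$\|\Pi_K(F_\theta-F_{\theta'})\|\le\delta^C\quad\Longrightarrow\quad\|F_\theta-F_{\theta'}\|\le\delta .$$

*For one layer of ReLU or Leaky ReLU units one can take $K=12k+2$.*

### 3.3 Learning Guarantee

**Theorem 2.** *Under Assumptions 1 and 2, for $0<\varepsilon\le1/2$, Algorithm 1 returns a network in $\Theta$ of risk at most $\varepsilon$ with probability at least $0.9$. Its sample size and running time are at most $d^{O(K)}(m/\varepsilon)^{O(1)}$. It can also be run with polynomially many statistical queries of inverse-polynomial tolerance.*

**Remark 1.** For one ReLU layer, the dependence on dimension is $d^{O(k)}$. This is the dependence obtained by Diakonikolas and Kane (2024) without graphs or biases.

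**Remark 2.** The theorem concerns prediction because degenerate teachers have no unique parameters. Units may be parallel, nearly equal, or nearly cancelling.

## 4 Hardness at Two Layers

In this section $\sigma$ is ReLU. The results hold for Leaky ReLU with twice the width, since $\sigma_\lambda(x)=\max(x,\lambda x)$ satisfies $\sigma_\lambda(x)+\lambda\sigma_\lambda(-x)=(1-\lambda^2)x_+$.

### 4.1 The Graph

For positive integers $I$ and $r$, put $s=1+I(I+1)/2$ and $B=rs$. The graph $G(I,r)$ consists of:

- a *source* $o$;
- a clique of $BI$ nodes;
- for each $i=1,\dots,I$, exactly $i$ *teeth of index $i$*, each joined to $o$ and to $Bi-2$ clique nodes.

Thus $|N_o|=s$, a tooth $j$ of index $i$ has $|N_j|=Bi$, and every $j\ne o$ has $|N_j|\ge B$. Put $\xi_j=\sqrt s\,(PH)_j$. Then $\xi_o$ is standard Gaussian, while every other $\xi_j$ has covariance at most $I_d/r$.

A threshold in the first layer can therefore silence every node except the source. The teeth then dilute the source's message by different factors, so one bias in the second layer acts as $I$ different biases.

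**Lemma 4.** *Let $c(\xi)\ge0$ and $X(\xi)$ be linear combinations of the same three ReLU units of $\xi$. There is a two-layer network of width three with the following property. Whenever $c(\xi_j)=X(\xi_j)=0$ for all $j\ne o$, its node outputs are*

$$\tfrac1i(c-|X-i|)_+\ \text{ at a tooth of index }i,\qquad r(c-|X-\tfrac1r|)_+\ \text{ at }o,\qquad 0\ \text{ on the clique},$$

*where $c$ and $X$ are evaluated at $\xi_o$. If $\Lambda\ge2$ bounds its column norms and the magnitudes of its biases, then a network in $\Theta$ computes $\Lambda^{-3}$ times the same function.*

The SQ bound also needs suitable readout weights.

**Lemma 5.** *For every positive integer $R$ there are positive integers $\gamma,J$ and positive numbers $\alpha_{-J},\dots,\alpha_J$ such that*

$$\sum_{|i|\le J}\alpha_i^{\,p}\,\varphi^{(q)}(i/\gamma)=0\qquad(1\le p\le R,\ 1\le q\le2R).$$

### 4.2 Lower Bounds

**Theorem 3.** *Fix $\rho>0$ and $c_0>0$. Suppose that an algorithm learns two-layer ReLU teachers of width three in $\Theta$ to risk $\varepsilon$, with probability $2/3$, in time polynomial in $d$ and $1/\varepsilon$. It need only succeed when all examples use one graph with at most $d^\rho$ nodes, with average pooling and $N(0,d^{-2c_0})$ noise. It may return any efficiently evaluable predictor. Then the lattice problems GapSVP and SIVP can be approximated within polynomial factors, in the worst case, in quantum polynomial time.*

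**Theorem 4.** *For every positive integer $\ell$ there is a finite graph with a readout vector, neither depending on $d$, such that the following holds for all large $d$. No SQ algorithm making $d^\ell$ queries of tolerance $d^{-\ell}$ learns two-layer ReLU teachers of width three in $\Theta$ on this graph, with $N(0,1)$ noise, to risk $d^{-17}$ with probability $2/3$.*

**Corollary 1.** *Fix $k\ge3$ and $L$, and consider ReLU networks on all graphs with $|N_i|\le\Delta(d)$. They are SQ-learnable with time and inverse tolerance polynomial in $d$, $m$ and $1/\varepsilon$ if and only if $L=1$ or $\Delta(d)$ is bounded.*

Theorem 2 gives one direction. For the other, an unbounded $\Delta(d)$ admits each graph of Theorem 4 for infinitely many $d$. The accuracy $d^{-17}$ does not depend on $\ell$, so no single polynomial suffices.

**Remark 3.** In both lower bounds the learner knows every parameter except one unit vector. Inverse-polynomial accuracy is necessary under Assumption 1, because $F_\theta$ is then $O(1)$-Lipschitz and polynomial regression attains any constant accuracy on a fixed graph.

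## 5 Conclusion

For ReLU GNNs of constant size with Gaussian features, polynomial-time learnability is governed by depth and degree together. One layer is learnable on every graph, and any constant depth is learnable at bounded degree. Two layers on graphs of unbounded degree are hard.

The hard teachers use biases, which can be replaced by one constant input feature, and specially constructed graphs. We leave open deep networks without biases on graphs of unbounded degree, deep networks with smooth activations, and hardness on random graphs.

## A Proofs of the Main Results

### A.1 Useful Results

**Result 1 (standard Gaussian inequalities).** The Poincaré inequalities state that $\operatorname{Var}u\le\mathbb E\|\nabla u\|^2$ and $\mathbb E|u-\mathbb Eu|\le\sqrt{\pi/2}\,\mathbb E\|\nabla u\|$. By mollification, the second extends to functions that are constant on the cells of a hyperplane arrangement. A hyperplane at distance $b$ from the origin then contributes $\varphi(b)$ times the Gaussian mean of the absolute jump along it.

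A polynomial $p$ of degree at most $K$ satisfies $\mathbb E\|\nabla p\|^2\le K\|p\|^2$ and $\|p\|_{L^4}\le3^{K/2}\|p\|$. For a partial derivative $\partial$ of a Lipschitz function, $\Pi_K\partial u=\partial\,\Pi_{K+1}u$.

**Result 2 (network bounds).** On every graph, networks in $\Theta$ satisfy $\|F_\theta\|_{L^4}\le C$. Networks of equal depth satisfy $\|F_\theta-F_{\theta'}\|\le C\|\theta-\theta'\|$. Both bounds follow layer by layer from Minkowski's inequality, since $\sigma$ is Lipschitz and $a$ and the rows of $P$ are probability vectors.

**Result 3 (a gap in scales).** Consider at most $M$ points $p=(w,b)$ with $\|w\|=1$, under the distance $\min_\pm\|p\pm p'\|$. Fix $A\ge2$. By pigeonhole, one of the scales $\tau=\delta^{A^j}$, $0\le j\le M^2$, has no pairwise distance in $(\tau^A,\tau]$. The points then fall into classes of diameter at most $\tau^A$ that are more than $\tau$ apart.

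Whenever we use this result, we take the exponent $C$ in the lemma to be at least $A^{M^2+1}$, so that $\delta^C\le\tau^A$. We call a quantity *negligible* if its absolute value is at most $\tau^{cA-c'}$, where $c,c'>0$ do not depend on $A$. Negligible quantities remain so under square roots and under multiplication by $\tau^{-O(1)}$, where this exponent is also independent of $A$. Such factors include constants, $1/\delta$ and, in Lemma 3, $m$.

At the end of each proof we choose $A$ so large that the total error is below $\delta/2$. We may also assume that $\delta$ is smaller than any given constant depending on $A$, because $\delta$ can be replaced by a fixed power of itself.

### A.2 Proofs of Lemmas and Theorems

#### Proof of Lemma 1

For a deterministic matrix $U$,

$$\mathbb E\,\Gamma(H+U)=\sum_ia_if_{t_i}((PU)_i).$$

Differentiating at $U=0$ in the rows $u_1,\dots,u_q$ gives

$$\sum_ia_iP_{iu_1}\cdots P_{iu_q}\nabla^qf_{t_i}(0).$$

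Each entry of this tensor is the inner product of $\Gamma$ with a Hermite polynomial of degree $q$ and norm at most $\sqrt{q!}$. Set $u_1=\dots=u_{j+1}$ and sum over all free indices. Since $\sum_uP_{iu}^{j+1}=t_i^{\,j}$ and $\sum_uP_{iu}=1$, the sum is $T_{q,j}$. It has at most $m^q$ terms. ∎

#### Proof of Lemma 2

We use induction on $N$, for all $M$ and $r$ at once. The case $N=0$ is immediate.

*Separating the hyperplanes.* Write them as $\ell_l(x)=w_l\cdot x-b_l=0$ with $\|w_l\|=1$. The piece of $\Phi$ at $x$ is determined by the signs of the $\ell_l(x)$. Assign the zero polynomial to sign patterns that do not occur.

If $|b_l|>1/\delta$, replace the sign of $\ell_l$ by its value at the origin. Apply Result 3 to the remaining hyperplanes, and replace each by the suitably oriented representative of its class. If $\ell'$ replaces $\ell$, their signs differ with probability at most

$$\Pr(|\ell|\le\tau^{A/2})+\Pr(|\ell-\ell'|>\tau^{A/2})=O(\tau^{A/2}).$$

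These changes affect $\Pi_K\Phi$ and $\mathbb E\|c_\Phi\|$ negligibly. We may therefore assume that the hyperplanes are $\tau$-separated, that $|b_l|\le1/\tau$, and that $\|\Pi_K\Phi\|$ is negligible.

*Isolating one jump.* Rotate so that the first hyperplane is $x_N=b$, and write $x=(x',x_N)$. The difference between the pieces on its two sides is

$$\sum_{s=0}^rJ_s(x')(x_N-b)^s,$$

where each $J_s$ is piecewise polynomial on the induced arrangement in $\mathbb R^{N-1}$. Put

$$\pi=\prod_{l\ne1}\ell_l^{\,r+1},\qquad \pi_0(x')=\pi(x',b).$$

For $l\ne1$, the form $\ell_l(x',b)$ has coefficient norm at least $\tau^3$. Otherwise $(w_l,b_l)$ would be within $O(\tau^3)$ of $\pm(e_N,b)$. For polynomials of bounded degree in boundedly many variables, the coefficient norm of a product is comparable to the product of the norms. Hence $\pi_0$ has coefficient norm at least $\tau^{O(1)}$.

Expand $\pi(x)\varphi(x_N)/\varphi(b)$ in powers of $x_N-b$. The coefficients are polynomials in $(x',b)$, and the constant term is $\pi_0$. Inverting this series through order $r$ introduces denominators dividing $\pi_0^{r+1}$. So for each $s\le r$ there is a polynomial $u_s$, of bounded degree and with coefficients at most $\tau^{-O(1)}$, such that

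$$\pi\,u_s\,\varphi(x_N)=\varphi(b)\,\pi_0^{r+1}(x_N-b)^{r-s}+O\big((x_N-b)^{r+1}\big).$$

For almost every $x'$, integrate by parts $r+1$ times in $x_N$. Only jump terms remain, because the pieces have degree at most $r$. Those at other hyperplanes vanish, because $\pi$ vanishes there to order $r+1$. Thus

$$\int\Phi\;\partial_N^{r+1}\big(\pi u_s\varphi(x_N)\big)\,dx_N=\pm\,s!\,(r-s)!\;\tilde\Phi_s(x'),\qquad \tilde\Phi_s=\varphi(b)\,\pi_0^{r+1}J_s .$$

The function $\tilde\Phi_s$ is piecewise polynomial of degree at most $r+M(r+1)^2$, with coefficients at most $\tau^{-O(1)}$. Let $K'$ be the degree supplied for it by the induction hypothesis.

Multiply the last identity by a monomial in $x'$ of degree at most $K'$, and average over Gaussian $x'$. The left side becomes the inner product of $\Phi$ with a polynomial of bounded degree and coefficients at most $\tau^{-O(1)}$. Choose $K\ge r$ to exceed that degree. Then $\|\Pi_{K'}\tilde\Phi_s\|$ is negligible.

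Apply the induction hypothesis with $\tau^{c''A}$ in place of $\delta$, for a small constant $c''>0$. It shows that $\mathbb E\|c_{\tilde\Phi_s}\|$ is negligible. By the lower bound on $\pi_0$, so is $\varphi(b)\,\mathbb E\|c_{J_s}\|$.

*Combining the jumps.* The same argument applies to every hyperplane. The jumps of $c_\Phi$ therefore have negligible total Gaussian mass, and Result 1 shows that $\mathbb E\|c_\Phi-\mathbb Ec_\Phi\|$ is negligible.

Let $\bar p$ be the polynomial with coefficient vector $\mathbb Ec_\Phi$. By Cauchy–Schwarz,

$$\|\Pi_K(\Phi-\bar p)\|^2\le C\,\mathbb E\|c_\Phi-\mathbb Ec_\Phi\|^2\le C\delta^{-1}\,\mathbb E\|c_\Phi-\mathbb Ec_\Phi\|,$$

which is negligible. Since $\Pi_K\bar p=\bar p$, the vector $\mathbb Ec_\Phi$ is negligible as well. Hence so is $\mathbb E\|c_\Phi\|$. ∎

#### Proof of Lemma 3

Put $\Gamma=F_\theta-F_{\theta'}$. It depends on at most $2k$ feature directions, so we may assume $d\le2k$. It suffices to show that $\Gamma$ is within $\delta/2$ of an affine function of $H$, since affine functions are fixed by $\Pi_K$.

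**One layer of ReLU or Leaky ReLU units.** Here $\Gamma$ has the form in Lemma 1, with

$$f(x)=\text{affine}+\sum_{l\le2k}v_l\,|w_l\cdot x+b_l|,\qquad\|w_l\|=1,\quad|v_l|\le1 .$$

The normalized biases $b_l$ may be large. Take $\operatorname{sign}(0)=1$. For $x\sim N(0,tI)$ with $t\le1$,

$$\mathbb E\big(|w\cdot x+b|-\operatorname{sign}(b)(w\cdot x+b)\big)^2\le2t\,e^{-b^2/2t}\le C\varphi_t(b).\tag{1}$$

Use (1) to replace units with $|b_l|>1/\delta$ by affine functions. Apply Result 3 to the remaining points $p_l=(w_l,b_l)$, and merge each class into one unit by adding its coefficients. This changes $\Gamma$ negligibly. We may now assume that the $p_l$ are $\tau$-separated, $|b_l|\le1/\tau$, $|v_l|\le2k$, and $\|\Pi_K\Gamma\|$ is negligible.

Define

$$\mu_{n,j}(b)=\sum_ia_i\,t_i^{\,j}\,\varphi_{t_i}^{(n)}(b).$$

The second derivative of $|\cdot|*\varphi_t$ is $2\varphi_t$, so

$$T_{n+2,j}=2\sum_lv_l\,\mu_{n,j}(b_l)\,w_l^{\otimes(n+2)} .$$

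Take partial traces and apply Lemma 1. For every monomial $w^\alpha$,

$$\sum_lv_l\,w_l^\alpha\,\mu_{n,j}(b_l)\ \text{ is negligible if }\ j\le n\le12k,\ \ |\alpha|\le n,\ \ |\alpha|\equiv n \bmod 2.\tag{2}$$

Differentiating $t\varphi_t'(b)=-b\varphi_t(b)$ a total of $n$ times gives

$$b\,\mu_{n,j}=-\mu_{n+1,j+1}-n\,\mu_{n-1,j}.\tag{3}$$

We use this recurrence twice.

First, it isolates the units. Let $0\le j\le4k$ and $n=4k+j$. Consider a monomial $w^\alpha b^s$ whose degree is at most $4k$ and has the parity of $n$. By (3), $b^s\mu_{n,j}$ is a combination, with bounded coefficients, of the functions $\mu_{n-s+2e,\,j+e}$ for $0\le e\le s$. All these indices satisfy the conditions of (2). Hence

$$\sum_lv_l\,\pi(p_l)\,\mu_{n,j}(b_l)$$

is negligible for every polynomial $\pi$ of degree at most $4k$ that has the parity of $n$ and coefficients at most $\tau^{-O(1)}$.

Fix $l$ and put $E_{l'}=p_lp_l^\top-p_{l'}p_{l'}^\top$. Separation gives

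$$\|E_{l'}\|_F^2\ge\tfrac12\|p_l-p_{l'}\|^2\|p_l+p_{l'}\|^2\ge\tau^4/2\qquad(l'\ne l).$$

The even polynomial

$$\pi(p)=\prod_{l'\ne l}\frac{\langle pp^\top-p_{l'}p_{l'}^\top,\,E_{l'}\rangle}{\|E_{l'}\|_F^2}$$

equals one at $p_l$ and zero at the other points. So does the odd polynomial $(w\cdot w_l)\pi(p)$. Both have degree below $4k$. Therefore

$$v_l\,\mu_{4k+j,\,j}(b_l)\ \text{ is negligible for }0\le j\le4k.\tag{4}$$

Second, the recurrence removes the cancellation between degrees. Rewrite (3) as

$$(n+1)\mu_{n,j}=-b\,\mu_{n+1,j}-\mu_{n+2,j+1}.$$

In both terms on the right, the difference of the two indices has increased by one. After $4k$ substitutions, $\mu_{0,0}$ is a combination of the functions $\mu_{4k+j,j}$, $0\le j\le 4k$, whose coefficients are fixed polynomials in $b$. By (4),

$$v_l\,\mu_{0,0}(b_l)=v_l\sum_ia_i\varphi_{t_i}(b_l)$$

is negligible. By (1) and Jensen's inequality, the contribution of unit $l$ to $\Gamma$ is within $(Cv_l^2\mu_{0,0}(b_l))^{1/2}$ of an affine function. This is negligible for every $l$, as required.

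**One layer of smooth units.** Let $f$ be the difference of the two node functions, with units $\sigma(w_l\cdot x+b_l)$. Put

$$Q(x)=\prod_{l\le2k}\big(1+e^{\varkappa(w_l\cdot x+b_l)}\big)^2,$$

where $\varkappa=2$ for Tanh and $\varkappa=1$ otherwise. For each of the four activations and each coordinate $j$, the function $Y=Q\,\partial_jf$ is a sum of at most $3^{2k}$ terms of the form $(\text{affine})\cdot e^{\lambda\cdot x}$, with $\|\lambda\|\le8k$.

In each coordinate $e$, the function $Y$ is annihilated by $\prod_\lambda(\partial_e-\lambda_e)^2$. This operator is monic, has bounded coefficients, and has order at most $n_0=2\cdot3^{2k}$. Set

$$K_0=2kn_0,\qquad \mathcal N=\max_{1\le q\le K_0}\|\nabla^qf(0)\|.$$

Leibniz's rule bounds $\partial^\alpha Y(0)$ by $C\mathcal N$ when all $\alpha_e<n_0$. The differential equations then give $|\partial^\alpha Y(0)|\le C^{|\alpha|+1}\mathcal N$ for every $\alpha$. Sum the Taylor series of the entire function $Y$, and note that each derivative of $1/Q$ is bounded. We obtain

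$$\|\nabla^qf(x)\|\le C_q\,\mathcal N\,e^{C\|x\|}\qquad(q\ge1).\tag{5}$$

Split $f$ into its even and odd parts and define

$$\Phi(z)=\sum_ia_i\Big[f_{\rm even}(\sqrt{t_i}\,z)+t_i^{-1/2}f_{\rm odd}(\sqrt{t_i}\,z)\Big],\qquad \bar t_q=\sum_ia_it_i^{\lfloor q/2\rfloor}.$$

For $q\ge1$,

$$\mathbb E\nabla^q\Phi(Z)=T_{q,\lfloor q/2\rfloor},\qquad\nabla^q\Phi(0)=\bar t_q\,\nabla^qf(0).$$

Since $\bar t_q$ is nonincreasing, $\mathcal N'=\max_{1\le q\le K_0}\|\nabla^q\Phi(0)\|$ is at least $\bar t_{K_0}\mathcal N$. For $q>K_0$ we have $t_i^{(q-1)/2}\le t_i^{\lfloor K_0/2\rfloor}$, so (5) gives

$$\|\nabla^q\Phi(z)\|\le C_q\,\mathcal N'e^{C\|z\|}.$$

Taylor's theorem extends this bound to all $q\ge1$.

Let $\|u\|_{(s)}^2=\sum_n(1+n)^s\|u_n\|^2$, where $u_n$ is the Hermite component of degree $n$. This norm is equivalent to the Gaussian Sobolev norm of order $s$. Take $s=K_0+k+1$. The last display gives $\|\nabla\Phi\|_{(s+1)}\le C\mathcal N'$, and Sobolev embedding on the unit ball gives $\mathcal N'\le C\|\nabla\Phi\|_{(s)}$. Splitting the Hermite expansion at degree $K$ yields

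$$\mathcal N'\le C_K\max_{1\le q\le K}\|T_{q,\lfloor q/2\rfloor}\|+CK^{-1/2}\mathcal N',$$

where the last constant does not depend on $K$. Choose $K$ so that the last term is at most $\mathcal N'/2$. By (5), Lemma 1 and $\bar t_{K_0}\ge m^{-K_0}$,

$$\|\Gamma-f(0)\|\le C\mathcal N\le Cm^{K+K_0}\|\Pi_K\Gamma\|.$$

This proves the claim, since $m\le1/\delta$.

**Bounded degree.** Let $\partial$ be the derivative in one coordinate of one feature $h_u$. Only the outputs at nodes within distance $L$ of $u$ contribute to $\partial\Gamma$. They involve a bounded number of Gaussian coordinates and of units.

Take one hyperplane for each of these units and each activation pattern of the earlier units. On every cell of the resulting bounded arrangement, $\partial\Gamma$ is a constant of bounded size.

Let $K_1$ be the degree given by Lemma 2 with $r=0$, and let $K=K_1+1$. By Result 1, $\|\Pi_{K_1}\partial\Gamma\|\le\sqrt K\,\|\Pi_K\Gamma\|$. For any prescribed constant $C'$, Lemma 2 therefore gives $\mathbb E|\partial\Gamma|\le\delta^{C'}$ once $C$ is large enough. The Poincaré inequality gives $\operatorname{Var}\Gamma=O(m\delta^{C'})$, which is below $\delta^2/4$ for large $C'$. ∎

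#### Proof of Theorem 2

Let $p_*=\Pi_KF_*$ and $\eta=\delta^{2C+1}$, with $C$ from Lemma 3. Every variable that the algorithm averages has second moment at most $d^{O(K)}m^{O(1)}$, by Results 1 and 2. The number of averages is at most $d^{O(K)}\delta^{-O(1)}$. Chebyshev's inequality and a union bound therefore give all the accuracies used below, with the stated sample size and probability.

*Step 1.* The output at node $i$ is a function of $H_{(i)}$ determined by the type of $i$. Expanding these functions gives $p_*=\beta^\top\phi$ with $\|\beta\|^2=O(m)$.

The features have degree at most $K$, so $y-p_*$ is orthogonal to them. The population squared loss of a coefficient vector $\beta'$ thus equals $\mathbb E(\beta'^\top\phi-p_*)^2$ plus a constant. Accurate estimates of $\mathbb E\phi\phi^\top$ and $\mathbb Ey\phi$ approximate this quadratic uniformly on the constraint ball. Hence we can ensure $\mathbb E(\hat p-p_*)^2\le c\eta^2$ for any small constant $c$.

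*Step 2.* Suppose $d>2k$, since otherwise the teacher itself lies in the search space. Let

$$S_*=\mathbb E\sum_u\nabla_{h_u}p_*(\nabla_{h_u}p_*)^\top .$$

By Result 1 and Step 1, we can ensure $\|\hat S-S_*\|\le\eta$. The function $p_*$ depends on $H$ only through $HW_1$, where $W_1$ is the teacher's first layer. So $S_*$ has rank at most $k$.

It follows that $\hat S\preceq\eta I$ on $V^\perp$. The compression of $S_*$ to $V^\perp$ therefore has norm at most $2\eta$ and trace at most $2k\eta$. Let $H_V$ denote the features projected onto $V$. The Poincaré inequality gives

$$\mathbb E\operatorname{Var}(p_*\mid G,H_V)\le2k\eta .$$

Choose an orthogonal matrix $O$ that fixes $V$ pointwise and maps the columns of $W_1$ into $V'$. Let $\theta'\in\Theta$ be the teacher with $W_1$ replaced by $OW_1$. Then $\Pi_KF_{\theta'}=p_*(G,HO)$. The matrix $HO$ is standard Gaussian and has the same projection onto $V$ as $H$. Therefore

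$$\mathbb E_G\|\Pi_K(F_{\theta'}-F_*)\|^2\le8k\eta .$$

By Markov's inequality, the hypothesis of Lemma 3 holds outside a set of graphs of probability $8k\delta$. With Result 2, this shows that $\theta'$ has risk $O(\delta)$.

*Step 3.* The net has $\delta^{-O(1)}$ elements. By Result 2, one of them has risk $O(\delta)$. Estimating $\mathbb E[F_\theta^2-2yF_\theta]$ to within $\delta$ for every element selects a network of risk $O(\delta)\le\varepsilon$.

Finally, the algorithm uses the data only through means of variables with polynomially bounded second moments. Truncating each at a large polynomial and rescaling turns it into a statistical query. ∎

#### Proof of Lemma 4

Use the three given units as the first layer, absorbing $\sqrt s$ into their weights. Let $\bar c_j$ and $\bar X_j$ be the averages of $c$ and $X$ over $N_j$. They are linear in the input to the second layer. With $u_j=B\bar X_j-1$, let that layer output

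$$\sigma(u_j+B\bar c_j)-2\sigma(u_j)+\sigma(u_j-B\bar c_j)=(B\bar c_j-|u_j|)_+ .$$

Under the hypothesis, $(B\bar c_j,B\bar X_j)$ equals $(c,X)/i$ at a tooth of index $i$, equals $r(c,X)$ at the source, and vanishes on the clique. This gives the stated outputs.

For the last claim, divide $W_1,b_1,W_2,v$ by $\Lambda$ and $b_2$ by $\Lambda^2$, and use the positive homogeneity of ReLU. ∎

#### Proof of Lemma 5

Choose $\psi_1,\dots,\psi_{2R}$ in the span of $\varphi',\dots,\varphi^{(2R)}$ with $\int\psi_{q'}\varphi^{(q)}=\mathbf 1_{q=q'}$. For $i\equiv e\pmod R$ with $1\le e\le R$, put

$$\alpha_i=e+\sum_{q'}u_{e,q'}\,\psi_{q'}(i/\gamma),\qquad J=\gamma^2 .$$

Multiplied by $R/\gamma$, the $2R^2$ sums in the lemma are polynomials in the $2R^2$ variables $u_{e,q'}$. Their coefficients are Riemann sums of Schwartz functions. As $\gamma\to\infty$, these polynomials converge coefficientwise to

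$$\sum_{e=1}^R\int\Big(e+\sum_{q'}u_{e,q'}\psi_{q'}\Big)^p\varphi^{(q)} .$$

The limiting map vanishes at $u=0$. Its Jacobian there has entries $p\,e^{p-1}\mathbf 1_{q=q'}$, and is invertible by Vandermonde's formula. By the implicit function theorem, the finite sums have a common zero for large $\gamma$, and this zero tends to $u=0$. The corresponding $\alpha_i$ are positive. ∎

#### Proof of Theorem 3

In the continuous learning with errors problem (CLWE), one receives pairs $(\zeta,t)$ with $\zeta\sim N(0,I_r)$ and must distinguish two cases.

- *Null case:* $t$ is uniform modulo one and independent of $\zeta$.
- *Planted case:* $t=\gamma\,w\cdot\zeta+e\bmod1$, where $e\sim N(0,\beta^2)$ and the uniformly random unit vector $w$ is shared by all pairs.

We use the main theorem of Bruna et al. (2021). If $\gamma\ge2\sqrt r$, $\beta<1/3$ and $\gamma/\beta$ is polynomially bounded, then a polynomial-time distinguisher with constant advantage gives polynomial-time quantum algorithms for GapSVP and SIVP with factor $\tilde O(r/\beta)$. Their normalization of the Gaussian multiplies our $\gamma$ and $\beta$ by $\sqrt{2\pi}$.

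*The teacher.* Take $\gamma=2\sqrt r$ and $I=9r^2$. The graph $G(I,r)$ has $m=O(r^7)$ nodes. Choose $d>r$, polynomial in $r$, with $m\le d^\rho$. Write $g$ for the first coordinate of $\xi$, write $\zeta$ for the next $r$ coordinates, and put $z=w\cdot\zeta$. Apply Lemma 4 with

$$c=\sigma(g-1),\qquad X=\sigma(8rg-4r+\gamma z).$$

At a node $j\ne o$, the variance of $g$ is at most $1/r$, and that of $8rg+\gamma z$ is at most $68r$. So, outside an event of probability $O(me^{-r/9})$, both $c$ and $X$ vanish at all $j\ne o$, and $|g|,|z|\le\sqrt r$ at the source.

On this good event, $c>0$ at the source implies $X=8rg-4r+\gamma z$ and $[X-c,X+c]\subset[1,I]$. The source then outputs zero. If $c=0$, all outputs vanish. There are $i$ teeth of index $i$, so in both cases average pooling gives

$$F_w=\kappa\,\Psi(c,\,8rg+\gamma z),\qquad \Psi(c,x)=\sum_{i\in\mathbb Z}(c-|x-i|)_+ .\tag{6}$$

Here $\kappa=1/(m\Lambda^3)\le1$ is known and inverse polynomial in $r$.

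The function $\Psi(c,\cdot)$ has period one. Its derivative is the difference between the numbers of integers in two intervals of equal length, so it is $1$-Lipschitz.

*Simulating examples.* Run the learner with $\varepsilon=\kappa^2/r$. Let $n$ be a polynomial bound on its sample size, and put $\nu=d^{-c_0}$ and $\beta=\nu/(rn)$.

Given a pair $(\zeta,t)$, complete $\zeta$ to a standard Gaussian $\xi\in\mathbb R^d$ using fresh coordinates. Draw independent standard Gaussian vectors $h'_u$, and set

$$h_u=h'_u-\frac1s\sum_{u'\in N_o}h'_{u'}+\frac{\xi}{\sqrt s}\quad(u\in N_o),\qquad h_u=h'_u\quad(u\notin N_o).$$

Then $H$ is standard Gaussian and $\xi_o=\xi$. Give it the label $\kappa\Psi(c,8rg+t)$ plus $N(0,\nu^2)$ noise.

In the planted case, (6) shows that the label before noise differs from $F_w$ by at most $|e|$ on the good event. The $n$ simulated examples are therefore within total variation distance

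$$n\big(\beta/\nu+O(me^{-r/9})\big)=o(1)$$

of true examples. With probability $2/3-o(1)$, the learner returns $\hat F$ of risk at most $\varepsilon$.

*The test.* Build one more feature matrix from a fresh pair, drawing $g$ conditionally on $c\in[0.45,0.5]$. Accept if

$$|\hat F(G,H)-\kappa\Psi(c,8rg+t)|\le\kappa/100 .$$

Reject if the learner or its predictor exceeds its time bound.

The conditioning event has constant probability. In the planted case, Markov's inequality and (6) therefore give acceptance probability at least $2/3-o(1)$.

In the null case, $t$ is uniform given $H$ and $\hat F$. Then $\Psi$ has an atom of mass $1-2c\le0.1$ at zero and density $2$ on $(0,c)$. The test accepts with probability at most $0.14$. This is a CLWE distinguisher with constant advantage. ∎

#### Proof of Theorem 4

Constants in this proof depend only on $\ell$. Put $R=8\ell$ and take $\gamma,J,\alpha_i$ from Lemma 5. Use the graph $G(2J+1,18R)$. Give each tooth of index $i$ a readout weight proportional to $\alpha_{i-J-1}$, and give all other nodes weight zero.

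*The teacher.* Write $\xi=(g,\zeta)$ with $\zeta\in\mathbb R^{d-1}$, and put $z=w\cdot\zeta$ for a unit vector $w$. With $T=\sqrt{\log d}$, apply Lemma 4 to

$$c=\frac{\sigma(g-T)}d,\qquad X=\sigma\big(d(g-T/2)+\gamma z+J+1\big)-\sigma\big(d(g-T/2)\big).$$

For large $d$ we can take $\Lambda=d^2$. Consider the event that $g\le T/3$ at every $j\ne o$, that $|z|\le\sqrt d$ at all nodes, and that $g\le\sqrt d$ at the source. It fails with probability $O(d^{-R})$.

On this event, $c$ and $X$ vanish away from the source. At the source, $c\le d^{-1/2}$, and $c>0$ implies $X=\gamma z+J+1$. The teacher $F_w$ then equals

$$\tilde F_w=\kappa\sum_{|i|\le J}\alpha_i(\tilde c-|\gamma z-i|)_+,\qquad\tilde c=\min(c,d^{-1/2}),\qquad\kappa\asymp d^{-6}.$$

Replacing $F_w$ by $\tilde F_w$ changes the expectation of any query by $O(d^{-R})$.

*Low moments are small.* Let $\mathbb Q$ be the law under which $y\sim N(0,1)$ is independent of $H$. The examples labeled by $\tilde F_w$ have density

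$$\mathcal L_w=\exp\big(y\tilde F_w-\tilde F_w^2/2\big)=\sum_{p\ge0}\frac{\mathrm{He}_p(y)}{p!}\,\tilde F_w^{\,p}$$

with respect to $\mathbb Q$, where $\mathrm{He}_p$ is the monic Hermite polynomial. This density has bounded norm in $L^2(\mathbb Q)$.

Given $(g,y)$, expand $\mathcal L_w$ in Hermite polynomials of $z$. Write $\mathcal L_w=\mathcal L^0+\mathcal L_w^{\rm lo}+\mathcal L_w^{\rm hi}$ for the parts of degree $0$, of degrees $1$ to $R$, and of degree above $R$. The first part does not depend on $w$.

The summands of $\tilde F_w$ have disjoint supports. For $p\ge1$ and $1\le q\le R$, therefore,

$$\mathbb E_z\big[\tilde F_w^{\,p}\,\mathrm{He}_q(z)\big]=\frac{(-1)^q\kappa^p}{\gamma}\int_{-\tilde c}^{\tilde c}(\tilde c-|u|)^p\sum_i\alpha_i^{\,p}\,\varphi^{(q)}\Big(\frac{i+u}\gamma\Big)\,du .$$

For $p\le R$, Lemma 5 and Taylor's theorem bound the inner sum by $O(|u|^R)$. For $p>R$, the left side is at most $\sqrt{q!}\,(C\tilde c)^p$ in absolute value. For $p=0$, the left side vanishes. Hence $\|\mathcal L_w^{\rm lo}\|=O(d^{-R/2})$.

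*High moments are hard to find.* Hermite orthogonality gives $|\langle\mathcal L_w^{\rm hi},\mathcal L_{w'}^{\rm hi}\rangle|\le C|w\cdot w'|^R$. Let $w,w'$ be independent and uniform on the sphere. For a fixed query $\psi$, Cauchy–Schwarz gives

$$\mathbb E_w\langle\psi,\mathcal L_w^{\rm hi}\rangle^2=\big\langle\psi\otimes\psi,\ \mathbb E_w\,\mathcal L_w^{\rm hi}\otimes\mathcal L_w^{\rm hi}\big\rangle\le\Big(\mathbb E_{w,w'}\langle\mathcal L_w^{\rm hi},\mathcal L_{w'}^{\rm hi}\rangle^2\Big)^{1/2}=O(d^{-4\ell}).$$

So $\langle\psi,\mathcal L^0\rangle$ is a valid answer at tolerance $d^{-\ell}$ for all but an $O(d^{-2\ell})$ fraction of the vectors $w$.

Fix the learner's random choices and run it on these answers. Its queries and its output $\hat F$ do not depend on $w$. By a union bound, the entire transcript is valid for a $1-O(d^{-\ell})$ fraction of the vectors $w$.

*One predictor fits few teachers.* Suppose $|w\cdot w'|\le1/2$, and put $z'=w'\cdot\zeta$. Consider the event that, at the source,

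$$g\in[T+1,T+2],\qquad|\gamma z|\le\frac1{2d},\qquad|\gamma z'-i|>\frac2d\ \text{ for all }|i|\le J .$$

It has probability $\Omega(d^{-2})$, and this remains true after removing the events where $F_w\ne\tilde F_w$ or $F_{w'}\ne\tilde F_{w'}$. On what remains, $F_{w'}=0$ and $F_w\ge\kappa\alpha_0/(2d)$. Thus

$$\mathbb E(F_w-F_{w'})^2=\Omega(d^{-16})>4d^{-17}$$

for large $d$.

Consequently, any two vectors for which $\hat F$ has risk at most $d^{-17}$ satisfy $|w\cdot w'|>1/2$. Such vectors form an $o(1)$ fraction of the sphere. Averaging over $w$ and the learner's random choices, the success probability is $o(1)$. The learner therefore fails on some teacher. ∎
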